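# An Optimal Constant in the Local Convergence Condition for Methods with Approximation of the Inverse Operator

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the local convergence of the inverse-free third-order method of Argyros, Shakhno and Yarmola for an equation $F(x)=0$ in Banach spaces. The method computes approximations $x_k$ of a regular solution $p$ and approximations $A_k$ of $F'(p)^{-1}$. We assume only an affine invariant center-Lipschitz condition, with constant $L_0$, on the ball of radius $\|x_0-p\|$ about $p$. We prove that $r_k=\|E-A_kF'(p)\|+\frac83L_0\|x_k-p\|$ satisfies $r_{k+1}\le r_k^3$ whenever $r_0<1$. Under this assumption and in general Banach spaces, the constant $8/3$ is optimal: with any smaller constant, convergence to $p$ fails for a smooth finite-dimensional system. We obtain the optimal constant for a whole family of methods, which includes those of Ulm and of Ezquerro and Hernández. For the third-order method, we also determine the optimal radius within a factor of two for every value of $\|E-A_0F'(p)\|<1$.

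**Keywords:** nonlinear equation; Ulm-type method; approximation of inverse operator; local convergence; radius of convergence; center-Lipschitz condition

**MSC:** 65H10; 65J15

## 1. Introduction

Let $X$ and $Y$ be Banach spaces, let $D\subseteq X$ be open, and let $F:D\to Y$ be Fréchet differentiable. We seek a solution $p$ of

$$F(x)=0 \tag{1}$$

at which $A_*=F'(p)^{-1}$ exists. Identity operators are denoted by $E$.

Newton's method solves a linear equation at every step. Ulm [1] avoided this by updating an approximate inverse with one step of the Schulz iteration [2]:

$$x_{k+1}=x_k-A_kF(x_k),\qquad A_{k+1}=A_k(2E-F'(x_{k+1})A_k). \tag{2}$$

This method was analyzed further in [3–5]. Ezquerro and Hernández [6] introduced a third-order variant and proved its semilocal convergence. Starting from a scheme of Vasilyev and Khromova [7], Argyros, Shakhno and Yarmola [8] considered the method

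$$\begin{aligned} y_k&=x_k-A_kF(x_k), & x_{k+1}&=y_k-A_kF(y_k),\\ B_k&=A_k(2E-F'(x_{k+1})A_k), & A_{k+1}&=B_k(2E-F'(x_{k+1})B_k). \end{aligned}\tag{3}$$

They proved local convergence (LC) of order three when $F''$ is bounded and $\max\{\|x_0-p\|,\|A_0-A_*\|\}$ is small. Their smallness condition depends on $\|F'(p)\|$ and $\|A_*\|$ separately. It can therefore be destroyed by a rescaling of $F$ and $A_0$ that leaves the points $x_k$ unchanged.

Two other LC results are close to our subject. Argyros and George [9] treated an Ulm-like method under generalized continuity conditions. Amat et al. [10] treated a derivative-free form of Equation (2) by scalar recurrences, using a Lipschitz-type condition centered at $p$ and the quantity $\delta=\|E-A_0F'(p)\|$. Their conditions require $\delta(1+\delta)^2<1$. We measure the quality of $A_0$ in the same way.

These LC results give sufficient conditions. For Newton's method, the optimal radius $2/(3L)$ under an affine invariant Lipschitz condition is classical [11]. We know of no earlier optimal constant for the LC of Equation (2) or (3).

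We treat these methods together. For integers $m\ge1$ and $s\ge2$, consider

$$\begin{aligned} &x_{k,0}=x_k,\qquad x_{k,h+1}=x_{k,h}-A_kF(x_{k,h})\quad(0\le h<m),\qquad x_{k+1}=x_{k,m},\\ &R_k=E-A_kF'(x_{k+1}),\qquad A_{k+1}=(E+R_k+\dots+R_k^{s-1})A_k. \end{aligned}\tag{4}$$

The second line is the classical hyperpower step of order $s$. Ulm's method is the case $(m,s)=(1,2)$, and the method of [6] is the case $(2,3)$. The method in Equation (3) is the case $(2,4)$, since $B_k=(E+R_k)A_k$ and $A_{k+1}=(E+R_k^2)B_k$.

Under a center-Lipschitz condition on the initial ball, we prove that the method in Equation (4) converges with R-order at least $\min\{m+1,s\}$ if

$$\delta<1\qquad\text{and}\qquad L_0\|x_0-p\|\le\frac{s-1}{2s}(1-\delta).$$

We also show that, for every $m$ and $s$, this statement becomes false if the constant is increased. For the three methods above, the constants are $1/4$, $1/3$ and $3/8$. The hypotheses are affine invariant in the sense of Deuflhard and Heindl [12] and involve no second derivative.

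Section 2 proves the convergence theorem and shows that it contains the convergence criterion of [8], once a misprint there is corrected. Section 3 proves optimality, and Section 4 gives examples.

## 2. LC Study for the Methods in Equation (4)

Put

$$c=\frac{s-1}{2s},\qquad \nu=\min\{m+1,s\},\qquad H_k=E-A_kF'(p),\qquad G(x)=E-A_*F'(x),$$

$$\delta_k=\|H_k\|,\qquad t_k=L_0\|x_k-p\|,\qquad r_k=\delta_k+t_k/c.$$

**Theorem 1.** *Assume that:*

*(1) $F(p)=0$ and the operator $A_*=F'(p)^{-1}$ exists.*

*(2) The ball $U=\{x:\|x-p\|\le\|x_0-p\|\}$ lies in $D$ and, for some $L_0>0$,*

$$\|A_*(F'(x)-F'(p))\|\le L_0\|x-p\|,\qquad x\in U. \tag{5}$$

*(3) The initial approximations satisfy*

$$\delta_0<1,\qquad t_0\le c(1-\delta_0). \tag{6}$$

*Then all points generated by Equation (4) lie in $U$, we have $r_1<1$, and for $k\ge0$*

$$r_{k+1}\le r_k^{\nu},\qquad \|x_{k+1}-p\|\le r_k^m\|x_k-p\|,\qquad \|A_k-A_*\|\le\|A_*\|r_k. \tag{7}$$

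*Hence $x_k\to p$ and $A_k\to A_*$ with R-order at least $\nu$. For the method in Equation (3), $c=3/8$ and*

$$r_k\le r_0^{3^k},\qquad \|x_k-p\|\le r_0^{3^k-1}\|x_0-p\|.$$

**Proof.** For $u,t,g\ge0$, define

$$\theta(u,t)=u+\tfrac12(1+u)t,\qquad \varphi_u(t)=t\,\theta(u,t).$$

Let $T(u,t)$ be the $m$-th iterate of $\varphi_u$ evaluated at $t$. With $\rho=u+(1+u)g$, define

$$M(u,g)=\sum_{j=1}^{s-1}g^j+u\sum_{j=0}^{s-1}\rho^{s-1-j}g^j,\qquad \Psi(u,t)=M(u,T(u,t))+\frac{T(u,t)}{c}. \tag{8}$$

All these functions are polynomials with nonnegative coefficients. Since $\rho-g=u(1+g)$, summing the geometric progression gives

$$(1+g)(1-M(u,g))=1-\rho^s-2\sum_{j=2}^{s-1}g^j. \tag{9}$$

*Step 1: the points.* For $x\in U$,

$$x-A_kF(x)-p=H_k(x-p)-(E-H_k)\big(A_*F(x)-(x-p)\big). \tag{10}$$

Equation (5) and the mean value inequality give $\|A_*F(x)-(x-p)\|\le\frac12L_0\|x-p\|^2$. Hence

$$L_0\|x-A_kF(x)-p\|\le\varphi_{\delta_k}(L_0\|x-p\|).$$

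Suppose that $x_k\in U$ and $\theta(\delta_k,t_k)\le1$. Then the iterates of $\varphi_{\delta_k}$ starting at $t_k$ do not increase. So every $x_{k,h}$ lies in $U$, and

$$t_{k+1}\le T(\delta_k,t_k)\le\theta(\delta_k,t_k)^m\,t_k. \tag{11}$$

*Step 2: the operators.* Write $H=H_k$, $G=G(x_{k+1})$ and $R=R_k$. Then

$$R=E-(E-H)(E-G)=G+H(E-G).$$

Let $P_j=\sum_{i<j}G^i-\sum_{i<j}R^i(E-H)$, where the sums start at $i=0$. We have $P_1=H$ and

$$P_{j+1}=\sum_{i\le j}G^i-(E-H)-R\Big(\sum_{i<j}G^i-P_j\Big)=RP_j+HG^j.$$

Since $H_{k+1}=E-\sum_{i<s}R^i(E-H)$, it follows that

$$H_{k+1}=\sum_{j=0}^{s-1}R^{s-1-j}HG^j-\sum_{j=1}^{s-1}G^j. \tag{12}$$

For $s=2$, this is the familiar error identity used in [8,10]. Taking norms gives $\delta_{k+1}\le M(\delta_k,\|G\|)$. By Equations (5) and (11),

$$r_{k+1}\le\Psi(\delta_k,t_k)\qquad\text{if }x_k\in U\text{ and }\theta(\delta_k,t_k)\le1. \tag{13}$$

*Step 3: a scalar inequality.* We claim that

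$$\Psi(u,c(1-u))<1,\qquad 0\le u<1. \tag{14}$$

Put $\varepsilon=1-u$, $z=\varepsilon\,\theta(u,c\varepsilon)$ and $g=cz$. As $c<1/2$, we have $0<\theta(u,c\varepsilon)\le1-\varepsilon/2-\varepsilon^2/4$. Therefore $T(u,c\varepsilon)\le g$ and

$$0<z\le\varepsilon-\frac{\varepsilon^2}{2}-\frac{\varepsilon^3}{4}\le\frac{10}{27}<\frac38,\qquad \varepsilon\ge z+\frac{\varepsilon^2}{2}\ge z+\frac{z^2}{2}.$$

It suffices to prove $M(u,g)+z<1$. By Equation (9), this is equivalent to

$$\rho^s+(1+g)z+2\sum_{j=2}^{s-1}g^j<1. \tag{15}$$

Let $Z=z+az^2$, where $a=1/4$ if $s=2$ and $a=9/8$ if $s\ge3$. The terms following $\rho^s$ in Equation (15) sum to at most $Z$. For $s=2$ they equal $Z$. For $s\ge3$ we have $g\le z/2<3/16$, so

$$gz+\frac{2g^2}{1-g}\le\Big(\frac12+\frac8{13}\Big)z^2\le\frac98z^2.$$

Moreover $Z<3/5$, and hence

$$-\ln(1-Z)\le Z+Z^2\Big(\frac12+\frac{Z}{3(1-Z)}\Big)\le Z+Z^2.$$

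On the other hand,

$$s(1-\rho)=z+s(\varepsilon-z)+\frac{s-1}{2}\varepsilon z\ \ge\ z+\Big(s-\frac12\Big)z^2+\frac{3s-1}{4}z^3.$$

The right-hand side exceeds

$$Z+Z^2=z+(1+a)z^2+2az^3+a^2z^4.$$

For $s=2$, the difference is $z^2/4+3z^3/4-z^4/16>0$. For $s\ge3$, it is at least $z^2(3/8-z/4-81z^2/64)>0$. Thus $\rho^s\le e^{-s(1-\rho)}<1-Z$, which proves Equations (15) and (14).

*Step 4: induction.* Every monomial of $T$ has total degree at least $m+1$, and $M(u,0)=u^s$. Thus every monomial of $\Psi$ has degree at least $\nu$. If $0<r=u+t/c\le1$, then Equation (14) and $\Psi(1,0)=1$ give

$$\Psi(u,t)\le r^\nu\,\Psi(u/r,t/r)\le r^\nu.$$

The bound $\Psi(u,t)\le r^\nu$ is trivial for $r=0$. In both cases, $\theta(u,t)\le u+t\le r\le1$.

Equation (6) gives $r_0\le1$. Equations (11) and (13) now yield, by induction, the inclusion in $U$ and the first two estimates in Equation (7). The third follows from $A_k-A_*=-H_kA_*$. Finally, $r_1<1$ is clear if $r_0<1$, and follows from Equation (14) if $r_0=1$. $\square$

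For moderate $\delta_0$, the same proof gives a considerably larger radius.

**Corollary 1.** *Assume conditions (1) and (2) of Theorem 1, and let $\Psi(\delta_0,t_0)<1$. Then all iterates lie in $U$, $r_1\le\Psi(\delta_0,t_0)<1$, and Equation (7) holds for $k\ge1$.*

**Proof.** We have $\delta_0<1$, since $\Psi(u,t)\ge u^s$. Suppose that $\theta=\theta(\delta_0,t_0)>1$. Then $T=T(\delta_0,t_0)\ge t_0$ and $\rho=\delta_0+(1+\delta_0)T>1$. This gives the contradiction

$$\Psi(\delta_0,t_0)\ge T+\delta_0\rho^{s-1}\ge t_0+\delta_0\ge\theta>1.$$

Hence Equation (13) applies with $k=0$, and Theorem 1 applies to the pair $(x_1,A_1)$. $\square$

We next compare Theorem 1 with Theorem 1 of [8]. That result assumes $\|A_*\|\le B$, $\|F'(p)\|\le C$, and $\|F''\|\le L$ on a ball containing $U$. With $\eta=\max\{\|x_0-p\|,\|A_0-A_*\|\}$, it requires $\max\{a_2,a_3\}\eta^2<1$, where

$$\begin{aligned} a_1&=C+\tfrac32L(B+\eta), & a_2&=a_1\big(C+\tfrac32L(B+\eta)a_1\eta\big),\\ \gamma&=C+L(B+\eta)^2a_2\eta, & a_3&=C\gamma^2\eta+La_2(B+\gamma\eta^2)^2. \end{aligned}$$

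The last bracket is printed in [8] as $C+\gamma\eta^2$. It is used there to bound $\|B_k\|\le\|A_*\|+\|B_k-A_*\|$, so it must read $B+\gamma\eta^2$.

**Proposition 1.** *These hypotheses imply $C\eta+\frac83BL\eta<1$. Consequently, Equations (5) and (6) hold with $L_0=BL$ and $c=3/8$.*

**Proof.** We may assume $\eta>0$. Put $\alpha=C\eta$, $\beta=BL\eta$ and $\mu=\eta/B$. Then $\mu\le\alpha$, because $BC\ge1$. Further, put

$$\lambda=a_1\eta=\alpha+\tfrac32\beta(1+\mu),\qquad \sigma=a_2\eta^2=\lambda(\alpha+(\lambda-\alpha)\lambda),\qquad b=\frac{\beta\sigma(1+\mu)^2}{\mu}.$$

The condition $\sigma<1$ forces $\lambda<1$, and then $\sigma\ge\lambda^3$. Also,

$$a_3\eta^2=\alpha(\alpha+b)^2+\frac{\beta\sigma}{\mu}\big(1+\mu(\alpha+b)\big)^2.$$

If $\alpha+b\ge1$, this expression is at least $\alpha+b\ge1$. Therefore $\alpha+b<1$.

Suppose that $\beta\ge\frac38(1-\alpha)$, and let $\kappa=\frac9{16}(1+\mu)$. Then $1>\lambda\ge\alpha+\kappa(1-\alpha)$. So $\kappa<1$, $\mu<7/9$, and $\lambda\ge\mu+\kappa(1-\mu)$. It follows that

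$$16(1+\mu)\lambda\ge9+25\mu+\mu^2(7-9\mu)\ge9+25\mu.$$

Next,

$$(9+25\mu)^3-11000\mu(1+\mu)=625\mu(5\mu-1)^2+(12125\mu^2-5550\mu+729)>0,$$

since the last quadratic has negative discriminant. Thus

$$b\ge\frac{\beta(9+25\mu)^3}{4096\,\mu(1+\mu)}\ge\frac83\beta\ge1-\alpha,$$

a contradiction. The last assertion follows from $\delta_0\le\alpha$ and $t_0\le\beta$. $\square$

For $\delta_0\ge3/4$, the constant $3/8$ persists even without a Lipschitz condition. This also identifies all admissible operators $A_0$.

**Proposition 2.** *Consider the method in Equation (3). Let condition (1) of Theorem 1 hold, and let $F'$ be continuous at $p$.*

*(a) Suppose that $U\subseteq D$, $\delta_0<1$, and $\|G(x)\|\le\frac38\min\{\frac14,1-\delta_0\}$ on $U$. Then $x_k\to p$ Q-superlinearly and $A_k\to A_*$.*

*(b) For fixed $A_0$, we have $(x_k,A_k)\to(p,A_*)$ for all $x_0$ in some neighborhood of $p$ if and only if the spectral radius of $E-A_0F'(p)$ is less than one.*

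**Proof.** (a) Put $\varepsilon=\min\{\frac14,1-\delta_0\}$, $u=1-\varepsilon$ and $g=\frac38\varepsilon$. Then $d=1-\rho=\frac14\varepsilon+\frac38\varepsilon^2\le\frac{11}{32}\varepsilon$. By Equation (9),

$$(1+g)(1-M(u,g))\ge4d-6d^2-2g^2-2g^3\ge\varepsilon+(1.5-0.71-0.31)\varepsilon^2\ge(1+g)\varepsilon.$$

So $M(u,g)\le u$. By induction from Equations (10) and (12), $\delta_k\le u$ and each substep multiplies the error by at most $\rho<1$. Thus $x_k\to p$ and $G(x_k)\to0$.

The number $\bar\delta=\limsup\delta_k<1$ satisfies $\bar\delta\le M(\bar\delta,0)=\bar\delta^4$, so $\bar\delta=0$. Superlinear convergence follows from Equation (10).

(b) Suppose that the spectral radius is less than some $\lambda<1$. In the equivalent norm $\sup_{n\ge0}\lambda^{-n}\|H_0^nx\|$, the operator $H_0$ has norm at most $\lambda$. Part (a) then applies for $x_0$ near $p$. Conversely, $x_0=p$ gives $H_k=H_0^{4^k}$, which tends to zero only if the spectral radius is less than one. $\square$

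## 3. Optimality of the Radius

For $0\le\delta<1$, let $t^*(\delta)$ be the optimal radius, measured in units of $1/L_0$. That is, $t^*(\delta)$ is the supremum of all $t$ such that $x_k\to p$ for every problem satisfying conditions (1) and (2) of Theorem 1 with $\delta_0\le\delta$ and $t_0\le t$. Theorem 1 gives $t^*(\delta)\ge c(1-\delta)$.

**Theorem 2.** *Let $m\ge1$, $s\ge2$ and $c'>c$. There is a finite-dimensional real space $X$ with the $\ell^1$-norm such that, for every $\delta<1$ sufficiently close to $1$, there exist a $C^\infty$ map $F:X\to X$ and initial approximations $x_0,A_0$ with the following properties:*

*(1) $F(0)=0$, $F'(0)=E$, and $\|F''(x)\|\le1$ for $\|x\|\le\|x_0\|$.*

*(2) $\|E-A_0\|=\delta$ and $\|x_0\|=c'(1-\delta)$.*

*(3) The sequence $\{x_k\}$ generated by Equation (4) does not converge to $p=0$.*

*Consequently,*

$$\inf_{0\le\delta<1}\frac{t^*(\delta)}{1-\delta}=\lim_{\delta\to1}\frac{t^*(\delta)}{1-\delta}=\frac{s-1}{2s}.$$

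**Proof.** We construct a quadratic map for which the errors produced by different Jacobians fall in different coordinates, so that their norms add up.

*Step 1: construction.* Let $n_k=m(s^k-1)/(s-1)$. Since $n_k$ grows exponentially, we can fix $K$ such that $N=n_K$ satisfies

$$\frac{N-mK}{c}-mK>\frac N{c'}. \tag{16}$$

Let $X=X_1\oplus X_2$, where $X_1$ has the basis $e_i$, $0\le i\le N$, and $X_2$ has the basis $f_{i,j,l}$, $0\le i\le j\le N$, $0\le l\le N$. Use the $\ell^1$-norm in this basis. Define a shift by

$$Se_i=e_{i+1},\qquad Sf_{i,j,l}=f_{i,j,l+1},$$

where a vector with an index above $N$ is zero. Then $\|S\|=1$.

Let $Q$ be the symmetric bilinear map with $Q(e_i,e_j)=f_{i,j,0}$ for $i\le j$, and with $Q=0$ when either argument is in $X_2$. Then $\|Q(x,y)\|\le\|x\|\|y\|$. We first apply Equation (4) to

$$F_0(x)=x-\tfrac12Q(x,x),\qquad A_0=E-V,\qquad x_0=te_0,$$

where $V=\delta S$ and $t=c'(1-\delta)$. These data have properties (1) and (2), and $G(x)=Q(x,\cdot)$.

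*Step 2: the operators.* Let $\mathcal N$ be the space of operators that map $X$ into $X_2$ and vanish on $X_2$. It contains each $G(x)$ and is closed under multiplication by $V$ on either side. The product of any two of its elements is zero.

Put $V_k=V^{s^k}$. By induction, Equation (12) gives $H_k=V_k+W_k$ with $W_k\in\mathcal N$ and $W_0=0$. Indeed, with $G=G(x_{k+1})$ we have $R_k=V_k+W_k+(E-V_k)G$, and so

$$W_{k+1}=\sum_{i=0}^{s-1}V_k^iW_kV_k^{s-1-i}+\sum_{i=0}^{s-1}V_k^iGV_k^{s-1-i}-\sum_{i=1}^{s-1}V_k^iGV_k^{s-i}-G. \tag{17}$$

We claim that $W_k$ is a sum of $(s^k-1)/c$ terms

$$\pm V^aG(x_j)V^b,\qquad 1\le j\le k,\quad 0\le a,b<s^k, \tag{18}$$

with pairwise distinct triples $(j,a,b)$. This is true for $k=0$. Suppose that it holds for $k$. In the $s$ copies of $W_k$ in Equation (17), the new exponents $b$ lie in disjoint intervals of length $s^k$. The other $2s$ terms have $j=k+1$ and distinct pairs $(a,b)$. All exponents are below $s^{k+1}$, and the number of terms is $s(s^k-1)/c+2s=(s^{k+1}-1)/c$. This proves the claim.

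*Step 3: the points.* A substep of iteration $k$ is the map

$$x\mapsto V_kx+W_kx+\tfrac12(E-V_k)Q(x,x).$$

Hence the $X_1$-component of $x_{k,h}$ is $\xi_n=t\delta^ne_n$, where $n=n(k,h)=n_k+hs^k$. It follows that

$$x_K=t\delta^Ne_N+\sum_{k=0}^{K-1}\sum_{h=0}^{m-1}V^{N-n-s^k}\Big(W_k\xi_n+\tfrac12(E-V_k)Q(\xi_n,\xi_n)\Big).$$

The terms containing $Q(\xi_n,\xi_n)$ lie in $X_2$ and have total norm at most $mKt^2$.

Now $G(x_j)=t\delta^{n_j}Q(e_{n_j},\cdot)$ and $n_j\le n+b<N$. So the term in Equation (18), at the substep $(k,h)$, contributes to $x_K$ the vector

$$\pm t^2\delta^{\,N-s^k+a+b+n_j}\,f_{n_j,\ n+b,\ N-n-s^k+a}.$$

All three indices lie between $0$ and $N$, and the exponent of $\delta$ is at most $2N$.

These basis vectors are pairwise distinct. The intervals $[n(k,h),\,n(k,h)+s^k)$ are disjoint, so the second index determines $k$, $h$ and $b$. The first index determines $j$, and the third then determines $a$. Their number is

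$$m\sum_{k=0}^{K-1}\frac{s^k-1}{c}=\frac{N-mK}{c}.$$

Using $\delta^N\ge1-N(1-\delta)=1-Nt/c'$, we obtain

$$\|x_K\|-t\ge t^2\Big(\delta^{2N}\,\frac{N-mK}{c}-mK-\frac N{c'}\Big).$$

By Equation (16), the right-hand side is positive for $\delta$ close to $1$.

*Step 4: failure of convergence.* Let $v$ be the first point $x_{k,h}$ outside the closed ball $U$ of radius $t$. Choose a $C^\infty$ function $\chi$ with $\chi(v)=1$ and with support disjoint from $U$. Put $F=(1-\chi)F_0$.

Since $F=F_0$ near $U$, properties (1) and (2) are preserved, and the iteration is unchanged until it reaches $v$. As $F(v)=0$, all later points equal $v\ne0$. The final formula follows from this example and Theorem 1. $\square$

For the method in Equation (3), we can also locate the optimal radius for every $\delta$.

**Proposition 3.** *Let $(m,s)=(2,4)$ and $0\le\delta<1$. Define positive numbers $t_-$ and $t_+$ by*

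$$\Psi(\delta,t_-)=1,\qquad T(\delta,t_+)=\frac{1-\delta}{1+\delta}.$$

*Then $\frac38(1-\delta)<t_-\le t^*(\delta)\le t_+<2t_-$.*

**Proof.** Both roots exist and are unique, because $\Psi$ and $T$ increase strictly and without bound in $t$, starting from $\delta^4$ and $0$. The first two inequalities follow from Equation (14) and Corollary 1.

Write $\varphi=\varphi_\delta$ and $\tau=(1-\delta)/(1+\delta)$. On the real line, take

$$F(x)=x+\tfrac12x|x|,\qquad A_0=1+\delta,\qquad x_0=t_+.$$

Here $L_0=1$ and $x-A_0F(x)=-\operatorname{sign}(x)\varphi(|x|)$. Hence $x_1=\tau$ and $A_0F'(x_1)=2$, which gives $B_0=A_1=0$. The method stays at $\tau\neq0$, so $t^*(\delta)\le t_+$.

It remains to show that $\Psi(\delta,t_+/2)<1$. Since $\varphi$ increases and $\varphi(\tau)<\tau$, both $y=\varphi(t_+)$ and $t_+$ exceed $\tau$. The ratio $\theta(\delta,v/2)/\theta(\delta,v)$ does not increase with $v>0$. Therefore

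$$\varphi(v/2)\le\frac q2\varphi(v)\quad\text{for }v\ge\tau,\qquad\text{where }q=\frac{1+3\delta}{2(1+\delta)}\le1.$$

Consequently,

$$T(\delta,t_+/2)\le\varphi(qy/2)\le q\varphi(y/2)\le\frac{q^2\tau}2\le\frac{1-\delta}4.$$

The last step uses $2(1+\delta)^3-(1+3\delta)^2=(1-\delta)^2(1+2\delta)$.

Let $\varepsilon=1-\delta$ and $g=\varepsilon/4$, so that $\rho=\delta+(1-\delta^2)/4$. On $[0,1]$ we have $\rho\le1$, $\rho'\ge1/2$ and $\rho''=-1/2$. Hence $(\rho^4)''=4\rho^2(3\rho'^2+\rho\rho'')>0$, and convexity gives $\rho^4\le1-\frac{255}{256}\varepsilon$. Also,

$$\tfrac83g(1+g)+2g^2+2g^3\le\tfrac{95}{96}\varepsilon<\tfrac{255}{256}\varepsilon.$$

By Equation (9), $M(\delta,g)+\frac83g<1$. Thus $\Psi(\delta,t_+/2)<1$. $\square$

**Remark 1.** Theorem 2 concerns hypotheses imposed on the initial ball, in general Banach spaces. If Equation (5) is assumed on the whole space, Theorem 1 and the scalar example above place the best constant for Equation (3) in $[3/8,1/2]$, since $t_+/(1-\delta)\to1/2$ as $\delta\to1$. We do not determine that constant, or the best constant for Hilbert spaces.

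## 4. Numerical Examples

Table 1 evaluates the bounds of Proposition 3. Lower bounds are rounded down and upper bounds are rounded up.

**Table 1.** Bounds for the optimal radius $t^*(\delta)$ of the method in Equation (3).

| $\delta$ | 0 | 0.25 | 0.5 | 0.75 | 0.9 |
|---|---|---|---|---|---|
| $\frac38(1-\delta)$ | 0.375 | 0.281 | 0.187 | 0.093 | 0.037 |
| $t_-$ | 1.190 | 0.667 | 0.343 | 0.129 | 0.042 |
| $t_+$ | 1.682 | 0.949 | 0.480 | 0.178 | 0.058 |

For comparison, let $B=C=L=1$. By Proposition 1, the criterion of [8] then forces both $\|x_0-p\|$ and $\delta$ to be less than $3/11$.

**Example 1.** As in [10], take $F(w)=(w_1,\,w_2^2+w_2,\,e^{w_3}-1)$ with the maximum norm, $p=0$ and $A_0=0.75E$. Then $\delta_0=0.25$, and $L_0=2$ on the unit ball. By Corollary 1, the method in Equation (3) converges cubically for $\|x_0\|\le0.333$. The criterion of [8] holds for no $x_0$, because $B,C\ge1$, $L\ge2$ and $\eta\ge0.25$.

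**Example 2.** Let $F(x)=x+x^3\sin(1/x)$, with $F(0)=0$. The second derivative is unbounded near $0$, so [8] does not apply. However, $|F'(x)-1|\le2|x|$ for $|x|\le1/3$. Theorem 1 gives cubic convergence of Equation (3) whenever $0<A_0<2$ and $|x_0|\le\frac3{16}(1-|1-A_0|)$.

**Example 3.** Values of $\delta_0$ near $1$ arise when even the initial inversion is avoided. In Euclidean space, let $J=F'(x_0)$ be invertible with condition number $\kappa$, and take $A_0=J^{\mathsf T}/\|J\|^2$. Then $\|E-A_0J\|=1-\kappa^{-2}$. Assume conditions (1) and (2) of Theorem 1. The identity

$$H_0(E-G(x_0))=(E-A_0J)-G(x_0)$$

gives $\delta_0\le(1-\kappa^{-2}+t_0)/(1-t_0)$ for $t_0<1$. Hence Equation (6) holds for the method in Equation (3) if $L_0\|x_0-p\|\le3/(14\kappa^2)$.

## 5. Conclusions

Under a center-Lipschitz condition on the initial ball, the method in Equation (4) converges with R-order at least $\min\{m+1,s\}$ whenever $\delta_0<1$ and $L_0\|x_0-p\|\le\frac{s-1}{2s}(1-\delta_0)$. In general Banach spaces, this constant cannot be increased, whatever the number $m$ of substeps. For the third-order method of [8], the result removes the second derivative, admits every $\delta_0<1$, and enlarges the convergence domain. The optimal radius of that method is determined asymptotically as $\delta_0\to1$, and within a factor of two for all $\delta_0<1$. Its exact value for fixed $\delta_0$ remains open.

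## References

1. Ulm, S. On iterative methods with successive approximation of the inverse operator. *Izv. Akad. Nauk Est. SSR Fiz. Mat.* **1967**, *16*, 403–411. (In Russian)
2. Schulz, G. Iterative Berechnung der reziproken Matrix. *ZAMM* **1933**, *13*, 57–59.
3. Hald, O.H. On a Newton–Moser type method. *Numer. Math.* **1975**, *23*, 411–426.
4. Galperin, A.; Waksman, Z. Ulm's method under regular smoothness. *Numer. Funct. Anal. Optim.* **1998**, *19*, 285–307.
5. Ezquerro, J.A.; Hernández, M.A. The Ulm method under mild differentiability conditions. *Numer. Math.* **2008**, *109*, 193–207.
6. Ezquerro, J.A.; Hernández, M.A. An Ulm-type method with R-order of convergence three. *Nonlinear Anal. Real World Appl.* **2012**, *13*, 14–26.
7. Vasilyev, F.P.; Khromova, L.M. On high-order methods for solving operator equations. *Dokl. Akad. Nauk SSSR* **1983**, *270*, 28–31. (In Russian)
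8. Argyros, I.K.; Shakhno, S.; Yarmola, H. Method of third-order convergence with approximation of inverse operator for large scale systems. *Symmetry* **2020**, *12*, 978.
9. Argyros, I.K.; George, S. Extending the applicability of an Ulm-Newton-like method under generalized conditions in a Banach space. *Trans. A. Razmadze Math. Inst.* **2020**, *174*, 15–22.
10. Amat, S.; Grau-Sánchez, M.; Hernández-Verón, M.A.; Rubio, M.J. On a Moser–Steffensen type method for nonlinear systems of equations. *arXiv* **2015**, arXiv:1506.05253.
11. Traub, J.F.; Woźniakowski, H. Convergence and complexity of Newton iteration for operator equations. *J. ACM* **1979**, *26*, 250–258.
12. Deuflhard, P.; Heindl, G. Affine invariant convergence theorems for Newton's method and extensions to related methods. *SIAM J. Numer. Anal.* **1979**, *16*, 1–10.
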